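# A Reversed Hierarchy of Graphical Models for Empirical Falsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models that constrain only experimentally accessible distributions are often preferred to full counterfactual models because they seem easier to falsify. We count the experimental units that falsification requires, and find the opposite order. Variables may have arbitrarily large domains and are read at resolution $q$. A test must reject every system at distance at least $\varepsilon$ from the model. For every diagram on $n$ variables, the Counterfactual Bayesian Network can be tested with $(q^n/\varepsilon)^{O(1)}$ units. If independence is assumed only within realizable distributions, as in the CBN2.5 of Yang and Bareinboim, the worst-case cost rises to $\exp(\varepsilon^{-\Theta(1)})$. If the joint distribution of potential outcomes is also given up, the cost remains independent of the domain sizes, but on one fixed diagram it is at least a tower of twos of height $\Omega(\varepsilon^{-1/2})$.

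## 1 Introduction

The Pearl Causal Hierarchy separates observational ($\mathcal L_1$), interventional ($\mathcal L_2$) and counterfactual ($\mathcal L_3$) information [5]. Assumptions at the top layer relate outcomes that no experiment can observe together. This has led to a long debate about whether to weaken them to single-world assumptions [23] or abandon them [10].

Counterfactual randomization [6, 22] makes part of $\mathcal L_3$ accessible. Yang and Bareinboim [25] organized this part into layers $\mathcal L_{2.25}$ and $\mathcal L_{2.5}$, with graphical models CBN2.25 and CBN2.5. They placed these below the Counterfactual Bayesian Network (CTFBN), and described a trade-off in which higher models answer more queries but are harder to falsify.

That account treats one constraint at a time, and asks whether its terms can be sampled. A scientist, however, wants to know whether a whole model fits a system, and has finitely many units. We therefore ask: *how many units does it take to falsify each model?*

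Counterfactual models are known to imply observable inequalities [7, 20], and for fixed finite domains a convergent hierarchy of relaxations describes the implications of latent-variable diagrams [19]. Interventional tests of agreement between two causal models are studied in [2], at a cost that grows with the domains. The closest results to our lower bounds concern no-signalling distributions. With two parties, an approximately no-signalling distribution is close to an exact one, with linear loss [16]. With three parties, the underlying completion argument fails [18]. In graph property testing, a stronger property can be easier to test than a weaker one, as with bipartiteness and triangle-freeness [13].

Our contributions are as follows.

(1) **Falsifying the full counterfactual model.** For every diagram, the distance from a system to the CTFBN can be estimated with polynomially many units. No bound on the domains and no smoothness is assumed (Thm. 1).

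(2) **A reversed hierarchy.** Dropping cross-world independence raises the worst-case cost to exponential (Thm. 2). Dropping the joint distribution of potential outcomes as well raises it to at least a tower (Thm. 3). A single diagram exhibits all three rates (Cor. 1).

**Notations.** A diagram $\mathcal G$ has variables $V_1,\dots,V_n$ with finite domains $Val(V_i)$ and parents $\mathbf{Pa}_i$. For $W\subseteq[n]$, $\mathrm{cc}(W)$ is the set of c-components of $\mathcal G[W]$, that is, its connected components under bidirected edges. TV denotes total variation distance. We set $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$, rounding other arguments down.

**Definitions and Background.** The potential outcome $V_{i[s_i]}$ is the value of $V_i$ when its parents are set to $s_i$. Counterfactual randomization sets the value that a variable passes to a chosen child, without erasing the variable's own value. We allow it on every edge and let the experimenter choose the values. A CTFBN imposes independence, exclusion and consistency restrictions on all counterfactual distributions. A CBN2.5 imposes them only on distributions in $\mathcal L_{2.5}$ [25].

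## 2 The Cost of Falsifying a Graphical Model

### 2.1 Response Kernels

A treatment may have a huge number of levels even when responses are recorded coarsely, so we separate the two. Each variable has a *readout*, a surjection $\rho_i:Val(V_i)\to A_i$ with $|A_i|\le q$, where $q\ge2$. Put $S_i=Val(\mathbf{Pa}_i)$, $S=\prod_iS_i$ and $A=\prod_iA_i$.

**Definition 1** (Response Kernel). *An experiment on one unit chooses a setting $s\in S$, feeds $s_i$ to the mechanism of $V_i$, and records all readouts. Their law is the response kernel*
$$K(a\mid s)=P\big(\rho_i(V_{i[s_i]})=a_i\text{ for all }i\big).$$
*We write $K_W$ for its marginal on $W\subseteq[n]$.*

These distributions lie in $\mathcal L_{2.5}$. With identity readouts, they generate that layer by ancestral set factorization [25]. The system under test may have any kernel.

### 2.2 Graphical Models

A CBN2.5 can be read in two ways, according to whether all potential outcomes are presumed to exist jointly. We treat both.

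**Definition 2** (Kernel Models). *A kernel is* structural *if there are jointly distributed random tables $R_i:S_i\to A_i$ with $K(a\mid s)=P(R_i(s_i)=a_i\text{ for all }i)$.*

*(i) [Operational CBN2.5] $\mathcal K_{\rm op}(\mathcal G)$ consists of the kernels such that, for every $W$ and $s$:*

- *(E) $K_W(\cdot\mid s)$ depends only on $s_W$;*
- *(I) $K_W(\cdot\mid s)=\prod_{C\in\mathrm{cc}(W)}K_C(\cdot\mid s)$.*

*(ii) [Structural CBN2.5] $\mathcal K_{\rm st}(\mathcal G)$ consists of the structural kernels in $\mathcal K_{\rm op}(\mathcal G)$.*

*(iii) [CTFBN] $\mathcal K_{\rm ctf}(\mathcal G)$ consists of the structural kernels whose tables can be chosen so that, for every $W$, the groups $(R_i)_{i\in C}$, $C\in\mathrm{cc}(W)$, are independent.*

Conditions (E) and (I) are the exclusion and independence restrictions as seen in experiments. Model (ii) describes structural causal models (SCMs) with the directed edges of $\mathcal G$ whose $\mathcal L_{2.5}$ distributions obey the CBN2.5. Clearly $\mathcal K_{\rm ctf}\subseteq\mathcal K_{\rm st}\subseteq\mathcal K_{\rm op}$.

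**Example 1** (One Missing Edge). A *parallel diagram* has treatments $X_1,\dots,X_r$, outcomes $Y_1,\dots,Y_r$, directed edges $X_i\to Y_i$, and bidirected edges only between outcomes. Let $\mathcal G_0$ be the parallel diagram with $r=5$ in which all pairs of outcomes are confounded except $Y_1,Y_2$.

The missing edge says $Y_{1[x]}\perp\!\!\!\perp Y_{2[y]}$ for each $x,y$ in a CBN2.5. It says $(Y_{1[x]})_x\perp\!\!\!\perp(Y_{2[y]})_y$ in a CTFBN. ∎

### 2.3 Tests

Fix a product distribution $\mu=\bigotimes_i\mu_i$ with full support on $S$. Let
$$d(K,K')=\mathbb E_{s\sim\mu}\,\mathrm{TV}\big(K(\cdot\mid s),K'(\cdot\mid s)\big),\qquad d(K,\mathcal K)=\inf_{K'\in\mathcal K}d(K,K').$$

**Definition 3** (Falsification Cost). *A test chooses settings for independent units, possibly adaptively. With probability at least $2/3$, it must accept if $K\in\mathcal K$ and reject if $d(K,\mathcal K)\ge\varepsilon$. The cost is the least number of units that suffices for every choice of domains, readouts and $\mu$. For the three models we denote it by $N_{\rm op}$, $N_{\rm st}$ and $N_{\rm ctf}$, as functions of $(\mathcal G,q,\varepsilon)$.*

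## 3 Hierarchy of Falsification Costs

Below, $c,C>0$ are absolute constants, and the lower bounds hold for all sufficiently small $\varepsilon$. Proofs are in Appendix A.

**Theorem 1** (CTFBN: Polynomial Cost). *For every diagram $\mathcal G$ on $n$ variables, a nonadaptive experiment with $(q^n/\varepsilon)^{C}$ units estimates $d(K,\mathcal K_{\rm ctf}(\mathcal G))$ with mean absolute error at most $\varepsilon/6$. Hence*
$$N_{\rm ctf}(\mathcal G,q,\varepsilon)\le(q^n/\varepsilon)^C.$$

The experiment draws polynomially many settings for each mechanism and runs a random fraction of the resulting factorial design. It tests every equality and inequality of the model without listing any. The proof applies to any assumption on the joint law of the exogenous variables, including SCMs with independent latent sources.

**Theorem 2** (Structural CBN2.5: Exponential Cost).

*(a) For every $\mathcal G$, $N_{\rm st}(\mathcal G,q,\varepsilon)\le\exp\big((q^n/\varepsilon)^C\big)$.*

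*(b) $N_{\rm st}(\mathcal G_0,2,\varepsilon)\ge\exp(c\,\varepsilon^{-1/11})$, even if the system is known to be an SCM with the directed edges of $\mathcal G_0$.*

Thus the two readings of the one missing edge in Example 1 differ exponentially in cost. In the hard system, $Y_1$ and $Y_2$ are independent at all but exponentially few settings. Yet its behaviour at typical settings forces every nearby SCM to violate independence at some of the rare ones.

For $R\in\{1,5\}$, define a parallel diagram $\mathcal G_R$ as follows. Its $6R$ outcomes form two *sides*, each with $R$ *teams* of three. Two outcomes are confounded if they are in the same team or on opposite sides.

**Theorem 3** (Operational CBN2.5: Tower Cost).

*(a) For every $\mathcal G$, $q$ and $\varepsilon$, $N_{\rm op}(\mathcal G,q,\varepsilon)$ is finite.*

*(b) There is an absolute constant $q_0$ such that*
$$N_{\rm op}(\mathcal G_1,q_0,\varepsilon)\ge\mathrm{tow}\big(c\log(1/\varepsilon)\big),\qquad N_{\rm op}(\mathcal G_5,q_0,\varepsilon)\ge\mathrm{tow}\big(c\,\varepsilon^{-1/2}\big).$$

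All outcomes of $\mathcal G_1$ are confounded, so its bound comes from the exclusion restrictions alone. It is therefore also a lower bound for testing six-party no-signalling. The proof forces a relation on a sparse set of settings, uses it to force a relation on an exponentially sparser set, and iterates.

In a parallel diagram no variable has two children, so CBN2.25 and CBN2.5 put the same restrictions on the kernel. Both lower bounds hold for CBN2.25 too.

**Corollary 1** (Reversed Hierarchy). *On the disjoint union of $\mathcal G_0$ and $\mathcal G_5$, with $q=q_0$, the costs as $\varepsilon\to0$ are as follows.*

| Model | Joint potential outcomes | Cross-world independence | Cost |
|---|---|---|---|
| CTFBN | ✓ | ✓ | $\varepsilon^{-O(1)}$ |
| Structural CBN2.5 | ✓ | ✗ | $\exp(\varepsilon^{-\Theta(1)})$ |
| Operational CBN2.5 | ✗ | ✗ | finite, at least $\mathrm{tow}(c\,\varepsilon^{-1/2})$ |

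Each lower bound transfers to the union by giving the other component one-point domains.

## 4 Conclusions

All three models can be falsified at a cost independent of the domain sizes. The CTFBN needs polynomially many units (Thm. 1), and each removal of a cross-world commitment raises the worst-case cost (Thms. 2 and 3). Assumptions that cannot be tested individually can therefore make a model much cheaper to test as a whole. It remains open to find the exact growth of $N_{\rm op}$, and to characterize the diagrams on which a CBN2.5 has polynomial cost.

# Appendices

## A Proofs

### A.1 Supporting Lemmas

#### Compression and subsampling

Let $\mathcal U$ be any nonempty class of laws of finite-valued vectors $(U_1,\dots,U_n)$. Let $\mathcal K(\mathcal U)$ consist of the kernels
$$K(a\mid s)=\mathbb E\prod_iF_i(a_i\mid s_i,U_i),$$
where the law of $U$ is in $\mathcal U$ and the $F_i$ are arbitrary conditional distributions. Laws that factorize as in Def. 2(iii) give $\mathcal K_{\rm ctf}(\mathcal G)$, since independent private noise preserves that factorization. The class of all laws gives the polytope $\mathcal S$ of structural kernels.

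The first lemma uses the boosting form [24] of weak regularity [12].

**Lemma A.1** (Compression). *For $0<\delta<1$ there are finite sets $\Theta,\Sigma$ and laws $P_{\theta,\sigma}$ on $A$, indexed by $\Theta\times\Sigma^n$, such that:*

*(a) $\ln|\Theta|+n\ln|\Sigma|\le B=(q^n/\delta)^{O(1)}$;*

*(b) for all $\theta$ and all maps $\sigma_i:S_i\to\Sigma$, the kernel $s\mapsto P_{\theta,(\sigma_i(s_i))_i}$ is in $\mathcal K(\mathcal U)$;*

*(c) every kernel in $\mathcal K(\mathcal U)$ is within $\delta$ of one of these.*

*Proof.* Put $\gamma=\delta/(2nq^n)$, $k=\lceil\gamma^{-2}\rceil$ and $\Sigma=\{-1,0,1\}^k$. Let $\Omega_i=\{\pm e_a:a\in A_i\}^k$, where $e_a$ is a coordinate vector. For $(\sigma,\omega)\in\Sigma\times\Omega_i$, define a law $\Psi_i(\sigma,\omega)$ on $A_i$ as follows. Start from the uniform law. At step $t=1,\dots,k$, add $\gamma\sigma_t\omega_t$ and take the Euclidean projection onto the simplex.

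Given $F_i$ and $U_i$, we choose maps $\sigma_i(s_i)$ and $\omega_i(u)$ one coordinate at a time. Let $F_i'$ be the current approximation, and draw $s_i\sim\mu_i$ independently of $U_i$. Suppose that
$$\mathbb E\big[(F_i-F_i')(a\mid s_i,U_i)\,g(s_i)h(U_i)\big]>\gamma\tag{1}$$
for some $a$ and some $\pm1$-valued $g,h$. Take $g(s_i)$ and $h(u)e_a$ as the next coordinates. Projection does not increase the distance to $F_i$, so $\mathbb E\|F_i-F_i'\|_2^2$ falls by at least $\gamma^2$. It starts below $1$, so the process stops within $k$ steps. Pad $\sigma_i$ with zeros. Now (1) fails for all $[-1,1]$-valued $g,h$, by convexity.

Replace each $F_i$ by $F_i'$ in turn. Fix $a$ and the settings other than $s_i$. Let $h(U_i)$ be the conditional expectation, given $U_i$, of the product of the other factors. Let $g(s_i)$ be the sign of the resulting error. The failure of (1) shows that the replacement changes the entry $a$ of the kernel by at most $\gamma$ in mean absolute value. The $n$ replacements cost at most $nq^n\gamma/2$ in $d$.

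The new kernel has the form $P_{\pi,\sigma}=\mathbb E_{\omega\sim\pi}\bigotimes_i\Psi_i(\sigma_i,\omega_i)$, where $\pi$ is the law of $(\omega_i(U_i))_i$. Every $\pi$ obtained by applying coordinatewise maps to a law in $\mathcal U$ satisfies (b).

It remains to keep few such $\pi$. There are at most $(3^kq)^n$ entries $P_{\pi,\sigma}(a)$. By Hoeffding's inequality, some empirical measure of $l=O(n(k+\ln q)/\gamma^2)$ points reproduces them all within $\gamma$. There are at most $(2q)^{nkl}$ such measures. For each one that occurs, put one corresponding $\pi$ in $\Theta$. This costs at most $q^n\gamma$ more in $d$, which proves (a) and (c). □

The next lemma is a form of the known subsampling theorem for free games [3, 1, 8]. We include a proof by the conditioning method of [9].

**Lemma A.2** (Subsampling). *Let $L(s;\theta,\sigma)\in[0,1]$ be a loss on $S\times\Theta\times\Sigma^n$, and let $B\ge\max(n,\ln|\Theta|+n\ln|\Sigma|)$. Let $v$ be the least expected loss over $\theta$ and maps $\sigma_i:S_i\to\Sigma$. Draw $s_{i,1},\dots,s_{i,m}\sim\mu_i$ independently for each $i$. Let $v_m$ be the least average loss on the resulting grid $[m]^n$, over $\theta$ and labels $\sigma_{i,t}\in\Sigma$. If $k=\lceil B/\delta^2\rceil$ and $m=k+k^2$, then $\mathbb E|v_m-v|\le2\delta$.*

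*Proof.* Restricting an optimal solution to the grid gives $\mathbb Ev_m\le v$.

For the converse, choose a uniformly random optimal solution on the grid. The joint law of sample and solution is invariant under permuting $[m]$ separately for each $i$. In particular, every cell has expected loss $\mathbb Ev_m$.

Let $\mathcal F_t$ consist of $\theta$ and all $(s_{i,t'},\sigma_{i,t'})$ with $t'\le t$. Let $h_i(t)=H(\sigma_{i,m}\mid s_{i,m},\mathcal F_t)$, in nats. By telescoping, some $t<k$ has $\sum_i(h_i(t)-h_i(t+1))\le B/k$. Write $(s,\sigma)$ for the data at the cell $(t+1,\dots,t+1)$.

The vectors $(s_{i,t'})_i$ with $t'>t$ are independent of each other and of the earlier settings. The labels in $\mathcal F_t$, including $\theta$, have entropy at most $kB$. By symmetry and superadditivity of mutual information,
$$I(s;\mathcal F_t)\le kB/(m-t)\le B/k.$$
Swapping $t+1$ and $m$ in coordinate $i$ alone shows that $H(\sigma_i\mid s_i,\mathcal F_t)=h_i(t)$ and $H(\sigma_i\mid s,\sigma_{<i},\mathcal F_t)\ge h_i(t+1)$. Therefore
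$$I(s;\mathcal F_t)+\sum_iH(\sigma_i\mid s_i,\mathcal F_t)-H(\sigma\mid s,\mathcal F_t)\le2\delta^2.$$
The left side is the mean relative entropy of $P(s,\sigma\mid\mathcal F_t)$ from $\mu(s)\prod_iP(\sigma_i\mid s_i,\mathcal F_t)$. The latter law is a randomized solution of the original problem, so its loss is at least $v$. Pinsker's inequality gives $\mathbb Ev_m\ge v-\delta$.

Changing one sampled setting changes $v_m$ by at most $1/m$. The Efron–Stein inequality gives $\mathrm{Var}(v_m)\le n/m\le\delta^2$. □

#### Defects and repair

Let $\bar K_C(\cdot\mid s_C)$ be the $\mu$-average of $K_C$ over the settings outside $C$. The *defect* of $K$ is
$$\Delta(K)=\max_W\ \mathbb E_s\,\mathrm{TV}\Big(K_W(\cdot\mid s),\prod_{C\in\mathrm{cc}(W)}\bar K_C(\cdot\mid s_C)\Big).$$
It vanishes on $\mathcal K_{\rm op}$ and is $(n+1)$-Lipschitz in $d$. Sampling settings and replicating units estimates it within $\delta$ at cost $(q^n/\delta)^{O(1)}$.

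We use the parametrization of [11]. Fix a symbol $0$ in each $A_i$. The *moments* of a signed measure on $A$ are its marginal masses at the points $a_W$ with no coordinate $0$. By inclusion–exclusion they are linear coordinates, and each entry of the measure is a signed sum of at most $q^n$ moments.

Given numbers $g_{C,a_C}\in[0,1]$ for the bidirected-connected sets $C$, let $Q_g$ be the signed measure with moments
$$Q_g(a_W)=\prod_{C\in\mathrm{cc}(W)}g_{C,a_C}.$$
It has mass one. If each $g_{C,a_C}$ is a function of $s_C$, then $Q_{g(s)}$ satisfies (E) and (I), as one sees by comparing moments.

Let $T_\xi$ replace each readout, independently with probability $\xi$, by a uniform symbol. It preserves (E) and (I), and moves a probability law by at most $n\xi$ in TV.

**Lemma A.3** (Structural Ball). *Suppose $|S_i|\le M$ for all $i$. Let $D$ be a signed kernel of mass zero that satisfies (E) and has entries of absolute value at most $(2q(M+1))^{-n}$. Then the uniform kernel plus $D$ is structural.*

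*Proof.* Write $|A|\,D=\sum_{W\ne\emptyset}f_W$, where $f_W$ depends only on $a_W$ and has uniform mean zero in each of these coordinates. Each $f_W$ is an alternating sum of rescaled marginals on subsets of $W$. So it depends on $s$ only through $s_W$, and $|f_W|\le(M+1)^{-n}$. Relative to the uniform law, give the tables the density
$$1+\sum_{W\neq\emptyset}\sum_{s_W}f_W\big((R_i(s_i))_{i\in W}\mid s_W\big).$$
There are fewer than $(M+1)^n$ terms, so the density is nonnegative. In its marginal at a setting $s$, every term that uses a table entry outside $s$ averages to zero. What remains is $1+|A|\,D$. □

**Lemma A.4** (Repair). *Fix finite sets $\Lambda_C$ for nonempty $C\subseteq[n]$, and call some vectors in $\prod_C\Lambda_C$ legal. For every $\xi>0$ there is $\delta>0$, independent of $(S,\mu)$, with the following property. If maps $g_C:S_C\to\Lambda_C$ give a legal vector with probability at least $1-\delta$, then some maps $g'_C$ give a legal vector at every $s$, and $g'(s)=g(s)$ with probability at least $1-\xi$.*

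*Proof.* We use Austin and Tao [4, Thm. 1.5]. Consider a hereditary property of finite colourings of the injective tuples of length at most $n$. Their theorem gives, for each $\xi$, numbers $m$ and $\delta'>0$ such that the following holds for all large vertex sets. If all but a $\delta'$ fraction of the $m$-subsets have the property, then some colouring with the property differs from the given one on at most a $\xi/2$ fraction of the $n$-subsets.

Take a large vertex set whose vertices carry points of $S$, with frequencies tending to $\mu$. Colour a tuple indexed by $C$ with $g_C$, reading the $i$th coordinate from the vertex in position $i$. Legality of every injective $n$-tuple is hereditary. It fails on at most an $m^n\delta+o(1)$ fraction of the $m$-subsets, so the theorem applies for small $\delta$.

Choose distinct random representatives for the pairs $(i,s_i)$, each among the vertices whose $i$th coordinate is $s_i$. Read $g'$ from their new colours. For $s\sim\mu$, the tuple of representatives is asymptotically uniform. Hence some choice changes $g$ with probability at most $\xi$. □

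#### Tools for the lower bounds

In parallel diagrams we give treatments constant readouts, take $\mu$ uniform, and index kernels by the $r$ outcomes.

**Lemma A.5** (Hiding). *Let $\mathcal K$ be one of the three models for a parallel diagram, and let $d(K,\mathcal K)\ge\varepsilon$. Suppose that $\mathrm{Bad}\subseteq S$ has density at most $\beta$, and that the restriction of $K$ to any product set disjoint from $\mathrm{Bad}$ lies in the model. Then the cost is at least $\sqrt{M/(4r)}$, where $M=\lfloor(12\beta)^{-1/r}\rfloor$.*

*Proof.* Assume $M\ge1$. Give $X_i$ the domain $D_i=S_i\times[M]$, and compose $K$ with random maps $D_i\to S_i$. All three models are closed under composition with maps on settings.

Under the *alternative*, the map is a uniform permutation of $D_i$ followed by projection. The resulting kernel is at distance at least $\varepsilon$ from the model. Otherwise, restricting a closer model kernel to random representatives of the fibres would contradict $d(K,\mathcal K)\ge\varepsilon$.

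Under the *null*, draw a list of $M$ independent uniform elements of each $S_i$. Send each point of $D_i$ to an independent uniform position of that list. With probability at least $1-M^r\beta\ge11/12$, the product of the lists avoids $\mathrm{Bad}$, and the kernel is in the model.

A test with $N$ units evaluates each map at no more than $N$ points. In either case, the values can be coupled with independent uniform ones until a draw repeats. This happens with probability at most $rN^2/(2M)$. So the two acceptance probabilities differ by at most $rN^2/M$. They must differ by at least $2/3-1/12-1/3=1/4$. □

The next lemma turns Boolean rules into conditions on pairs of outcomes, while respecting (E) and (I). It adapts the secret-sharing technique of secure computation [14] and its use in zero-knowledge proofs [17].

**Lemma A.6** (Encoding). *Let $J$ be a finite set of bits, each with a nonempty* scope *$I_j\subseteq[r]$. Fix some* blocks, *which are subsets of $[r]$ of size at least two. Each block has a Boolean rule on the bits whose scopes it contains. Call $p\in\{0,1\}^J$ legal if it obeys all rules.*

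*Then there are finite alphabets $A_i$, a decoder for each bit $j$ that reads only $a_{I_j}$, a check on each pair $(a_i,a_k)$, and a law $P_p$ on $A$ for each legal $p$, such that:*

*(a) every $a$ that passes all checks decodes to a legal vector;*

*(b) under $P_p$, all checks pass and $a$ decodes to $p$;*

*(c) the marginal of $P_p$ on $W$ depends only on the bits with scope inside $W$;*

*(d) if no block or scope meets two of the disjoint sets $W_1,\dots,W_l$, then $a_{W_1},\dots,a_{W_l}$ are independent under $P_p$.*

*Proof.* Work over $\mathbb F_2$. Write each rule as a circuit of NAND gates, and add a bit for each gate, with the block as its scope. Since $p_j^2=p_j$, the rule becomes a system of equations $Q(p,p)=b$ with $Q$ bilinear. A legal vector extends uniquely to a solution.

The symbol $a_i$ contains a *share* $z_{ij}$ of each bit with $i\in I_j$. For each equation of a block containing $i$, it also contains a *mask* $t_{ik}$ for every other member $k$ of that block. Set $z_{ij}=0$ for $i\notin I_j$, and decode $p=\sum_iz_i$.

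For each equation, fix constants $b_i$ that sum to $b$ over the block. Its checks are
$$t_{ik}+t_{ki}=Q(z_i,z_k)+Q(z_k,z_i),\qquad Q(z_i,z_i)+\sum_kt_{ik}=b_i.\tag{2}$$
A check of the second kind is included in every pair containing $i$. The sum of all checks in (2) is $Q(p,p)=b$, which proves (a).

To define $P_p$, choose the shares of each bit uniformly subject to their sum, independently across bits. Then choose the masks of each equation uniformly among the solutions of (2), independently across equations.

Let $W$ be a proper subset of a block. We claim that any masks held by $W$ that satisfy the checks internal to $W$ extend to a solution. First satisfy the pair checks between $W$ and the rest of the block. Pick $k_0$ in the rest, and satisfy arbitrarily the pair checks among the remaining members outside $W$. For each such member $k$, use $t_{kk_0}$ to satisfy its own check, and $t_{k_0k}$ to satisfy the pair check. The last check, at $k_0$, follows from $Q(p,p)=b$.

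Taking $W=\emptyset$ shows that $P_p$ exists, and (b) follows. A linear image of a uniform law on an affine space is uniform on the image. So, for any $W$ and any equation, the conditional law of the masks held by $W$ depends only on the shares held by $W$ in that block.

The shares of a bit held by $W$ are independent and uniform unless $W$ contains its scope. A gate bit with scope inside $W$ is determined by original bits with scope inside $W$. This proves (c). In (d), different sets hold shares of different bits and masks of different equations, so they are independent. □

The last lemma combines a random linear code with a random concentrator [21]. Let $\Gamma_\ell$ be the $\mathbb F_2$-vector space of size $\mathrm{tow}(\ell)$.

**Lemma A.7** (Codes and Assignments). *For every $\ell$ there are permutations $\phi_1,\dots,\phi_4$ of $\Gamma_\ell$, and linear maps $\mathrm{Enc}_g:\Gamma_{\ell+1}\to\mathbb F_2^{400}$ for $g\in\Gamma_\ell$, with the following property. For every nonzero $z\in\Gamma_{\ell+1}$ there is $\mathcal M(z)\subseteq\Gamma_\ell\times[4]$ such that:*

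*(a) each $g$ with $\mathrm{Enc}_g(z)=0$ occurs in exactly two pairs of $\mathcal M(z)$;*

*(b) the map $(g,c)\mapsto\phi_c(g)$ is injective on $\mathcal M(z)$.*

*Proof.* Put $m=|\Gamma_\ell|$, and choose the linear maps independently and uniformly. A fixed $z\ne0$ has more than $m/200$ zeros with probability at most $2^m2^{-2m}$. There are $2^m-1$ such $z$. So for some choice, all of them have at most $m/200$ zeros.

Choose the permutations independently and uniformly. The probability that some set of size $t\le m/200$ has all four images inside a set of size $2t$ is at most
$$\sum_{1\le t\le m/200}\binom mt\binom m{2t}\Big(\frac{2t}m\Big)^{4t}\le\sum_{t\ge1}\Big(\frac{4e^3}{200}\Big)^t<1.$$
So for some choice, every such set has at least $2t$ neighbours. Hall's theorem, applied to two copies of each zero of $z$, gives $\mathcal M(z)$. □

### A.2 Proofs for Main Theorems

#### Proof of Theorem 1

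We prove the theorem for any $\mathcal K(\mathcal U)$. Put $\delta=\varepsilon/30$, apply Lemma A.1, and take
$$L(s;\theta,\sigma)=\mathrm{TV}\big(K(\cdot\mid s),P_{\theta,\sigma}\big).$$
The optimal expected loss $v$ is within $\delta$ of $d(K,\mathcal K(\mathcal U))$.

Draw the grid of Lemma A.2, and choose $\lceil mB/\delta^2\rceil$ of its cells independently and uniformly. Run $\lceil q^n/\delta^2\rceil$ units at each chosen cell. Output the least average loss over these cells, with $K$ replaced by the empirical frequencies.

Passing to the grid costs $2\delta$ in mean error. There are at most $e^{mB}$ solutions on the grid, so sampling cells costs at most $\delta$, by Hoeffding's maximal inequality. The empirical frequencies have mean TV error at most $\delta$, and this error bounds the change in every loss simultaneously.

The total mean error is at most $5\delta=\varepsilon/6$, and the number of units is $(q^n/\varepsilon)^{O(1)}$. By Markov's inequality, thresholding at $\varepsilon/2$ gives a test. □

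#### Proof of Theorem 2(a)

We claim that for some $\delta=\exp(-(q^n/\varepsilon)^{O(1)})$, every structural kernel $L$ with $\Delta(L)\le\delta$ is within $\varepsilon/2$ of $\mathcal K_{\rm st}$.

The claim suffices. Both $d(K,\mathcal S)$ and $\Delta(K)$ vanish on $\mathcal K_{\rm st}$. If both are at most $\delta/(n+3)$, the claim and the Lipschitz bound give $d(K,\mathcal K_{\rm st})<\varepsilon$. Both can be estimated to the required accuracy with $(q^n/\delta)^{O(1)}$ units, the first by Theorem 1.

To prove the claim, put $\xi=\varepsilon/(10n)$. By Lemma A.1, $L$ is within $\xi$ of a kernel that depends on each $s_i$ only through one of at most $e^B$ classes. Replace $s_i$ by a fresh $\mu_i$-sample from its class. This moves $L$ by at most $2\xi$.

For classes of mass below $\xi e^{-B}$, sample instead from a fixed class of largest mass. This costs at most $n\xi$ more. The result $L^\circ$ is structural, and we regard its settings as the remaining classes.

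The kernel $L$ satisfies (E), and different c-components have independent settings. So averaging over a product of classes commutes with taking the product over components. Every remaining product of classes has mass at least $(\xi e^{-B})^n$. Hence, at *every* setting, $L^\circ$ violates each factorization by at most $\delta'=\delta(e^B/\xi)^n$ in TV.

Let $g$ be the connected moments of $L^\circ$. Then $D=Q_g-L^\circ$ has mass zero, satisfies (E), and has entries of absolute value at most $q^n\delta'$. The same holds for $T_\xi D$. Separating the event that all readouts are resampled gives
$$T_\xi Q_g=(1-\xi^n)L'+\xi^n\big(\mathrm{Uniform}+\xi^{-n}T_\xi D\big)$$
with $L'$ structural.

For a suitable $\delta$ of the stated size, Lemma A.3 makes the bracket structural. Since $T_\xi Q_g$ satisfies (E) and (I), it lies in $\mathcal K_{\rm st}$. Its distance from $L$ is at most $2\xi+2n\xi+q^{2n}\delta'\le\varepsilon/2$. □

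#### Proof of Theorem 2(b)

**The system.** Let $k$ be even. The exogenous variables are independent uniform $\lambda\in\{0,1\}^k$ and $\tau=(\tau_1,\tau_2)\in[k]^2$. A setting of $Y_1$ or $Y_2$ is an array $x\in\{0,1\}^{[k]\times\{0,1\}}$. Put $w(x,\lambda)=\sum_jx_{j,\lambda_j}$. For $j\in[k]$ and $t\in[k]^2$, define
$$Y_{i[x]}=(-1)^{\tau_i}\operatorname{sgn}\big(w(x,\lambda)-\tau_i+\tfrac12\big)\quad(i=1,2),$$
$$Y_{3[j]}=\lambda_j,\qquad Y_{4[t]}=Y_{5[t]}=\mathbf 1[\tau=t].$$
Call the kernel $K$. Averaging over $\tau_i$ gives
$$\mathbb E[Y_{i[x]}\mid\lambda]=-\tfrac2k\,\mathbf 1[w(x,\lambda)\text{ is odd}].\tag{3}$$

The parity of $w(x,\lambda)$ is affine in $\lambda$, with linear part $\hat x=(x_{j,0}+x_{j,1})_j\in\mathbb F_2^k$. If $\hat x\ne\hat y$, the two parities are independent. The binary variables $Y_{1[x]}$ and $Y_{2[y]}$ are then uncorrelated, and hence independent. So Lemma A.5 applies with $\mathrm{Bad}=\{\hat x=\hat y\}$ and $\beta=2^{-k}$, once we bound the distance.

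For uniform $x$, equation (3) also gives
$$\mathbb E_x\mathbb E[Y_{1[x]}Y_{2[x]}]=\frac2{k^2},\qquad\mathbb E_x\big[\mathbb EY_{1[x]}\,\mathbb EY_{2[x]}\big]=\frac{1+2^{-k}}{k^2}.\tag{4}$$

**Distance from the model.** Let $K'\in\mathcal K_{\rm st}$, let $\epsilon=d(K,K')$, and put $\eta=k^5\epsilon$. For any fixed settings of $Y_3,Y_4,Y_5$, the kernels differ by at most $\eta$ in TV, on average over the other settings. Write $\alpha_x,\gamma_x,\lambda_j,I_t,I'_t$ for the five jointly distributed tables of $K'$.

First, $|\mathbb EI_t-k^{-2}|\le\eta$. For $t\ne t'$,
$$\mathbb E[I_tI_{t'}]\le P(I_{t'}\ne I'_{t'})+\mathbb E[I_tI'_{t'}]\le2\eta.$$
The integer $Z=\sum_tI_t$ satisfies $|Z-1|\le Z(Z-1)-Z+1$. Therefore
$$\mathbb E|Z-1|\le3k^4\eta.\tag{5}$$

Next fix $t$. Put $g_x=(-1)^{t_1}(w(x,\lambda)-t_1+\frac12)$ and $\alpha^t_x=\operatorname{sgn}g_x$. For *every* $\lambda$, the weight $w(x,\lambda)$ of a uniform $x$ is binomial with parameters $k$ and $1/2$. So $c_t=\mathbb E_x|g_x|\le k$ does not depend on $\lambda$. Since $|g_x|\ge1/2$,
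$$\mathbb E_x\mathbb E\big[I_t\mathbf 1[\alpha_x\ne\alpha^t_x]\big]\le\mathbb E_x\mathbb E\big[I_t(c_t-\alpha_xg_x)\big]\le4k\eta.\tag{6}$$
For the last inequality, write the middle expression as the sum over $j$ of the expectations of
$$I_t\Big(\frac{c_t}k-\alpha_x(-1)^{t_1}\Big(x_{j,\lambda_j}-\frac{t_1-1/2}k\Big)\Big).$$
Each term is bounded by $2$ in absolute value and is observed in a single experiment. Under $K$, their expectations sum to zero. The same bound holds for $\gamma_x$ and the analogous $\gamma_x^t$.

The number $b_t=\mathbb E_x[\alpha_x^t\gamma_x^t]$ is also independent of $\lambda$, and $k^{-2}\sum_tb_t=2/k^2$ by (4). Now (5) and (6) give
$$\Big|\mathbb E_x\mathbb E[\alpha_x\gamma_x]-\frac2{k^2}\Big|\le(3k^4+16k^3+k^2)\eta\le20k^4\eta.$$

On the other hand, $K'$ satisfies (I) at every setting, including those where $Y_1$ and $Y_2$ receive the same $x$. So $\mathbb E_x\mathbb E[\alpha_x\gamma_x]=\mathbb E_x[\mathbb E\alpha_x\,\mathbb E\gamma_x]$, which is within $4\epsilon$ of $(1+2^{-k})/k^2$. Hence $3/(4k^2)\le24k^9\epsilon$, and
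$$d(K,\mathcal K_{\rm st})\ge\frac1{32k^{11}}.$$
Take the largest even $k$ for which this bound is at least $\varepsilon$. Lemma A.5 gives cost $2^{\Omega(k)}$, and all kernels in that argument are structural. □

#### Proof of Theorem 3(a)

It suffices to show that a small enough defect, depending only on $\mathcal G,q,\varepsilon$, forces $d(K,\mathcal K_{\rm op})<\varepsilon$.

Put $\xi=\varepsilon/(4n)$ and $\zeta=(\xi/q^2)^n$. Let $g_{C,a_C}(s_C)=\bar K_C(a_C\mid s_C)$. Comparing moments gives
$$\mathbb E_s\max_a|Q_{g(s)}(a)-K(a\mid s)|\le q^n\Delta(K).$$
Round $g$ down to multiples of $\zeta/(2nq^n)$. This changes each entry of $Q_g$ by at most $\zeta/2$. Call a rounded vector legal if all entries of its signed measure are at least $-\zeta$. By Markov's inequality, the rounded vector is illegal with probability at most $2q^n\Delta(K)/\zeta$.

For small $\Delta(K)$, Lemma A.4 gives everywhere legal labels $g'$ that agree with the rounded ones outside a set of mass $\varepsilon/4$. Every entry of $T_\xi Q_{g'}$ is at least $(\xi/q)^n-q^n\zeta=0$. So $T_\xi Q_{g'}\in\mathcal K_{\rm op}$. Its distance from $K$ is at most
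$$\varepsilon/4+n\xi+q^n\zeta+q^{2n}\Delta(K),$$
which is less than $\varepsilon$ for small $\Delta(K)$. □

#### Proof of Theorem 3(b)

Fix a large height $H$, and put $r=6R$. We use the maps of Lemma A.7 at every level and suppress the level in their notation.

**Settings.** Each outcome has settings $\{0,\dots,H\}\times\Gamma_H$. The first component is its *level* $\ell$. Its *value* is the image of the second component under a fixed linear surjection onto $\Gamma_\ell$.

Suppose the three members of a team have the same level and values $u,v,w$. For $b\in[4]$, put $z_b=\phi_b(u)+v+w$. Say that *port $b$ matches* if $z_b=0$.

**Bits.** We define a vector $p(s)$ in which each bit depends only on the settings in its scope.

- Each outcome has bits indicating level $0$ and level $H$.
- Each ordered pair of outcomes on opposite sides has a bit indicating that the first is exactly one level above the second.
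- Each team has *flags* $e_b$, $b\in[4]$, indicating that its levels agree and port $b$ matches.

The remaining bits belong to an ordered pair of teams on opposite sides. Call the teams upper and lower, with values $(u,v,w)$ and $(u',v',w')$. Each bit below is zero unless, within its scope, the upper members have a common level $\ell+1$ and the lower members have level $\ell$.

- The *symbols* are $\mathrm{Enc}_{u'}(\phi_b(u))$, $\mathrm{Enc}_{u'}(v)$ and $\mathrm{Enc}_{u'}(w)$. The scope of each is one upper member and the first lower member.
- The bit $x_{bc}$ indicates that $z_b\ne0$ and $(u',c)\in\mathcal M(z_b)$. Its scope is the upper team and the first lower member.
- The bit $y_{bc}$ indicates that $z_b\ne0$ and $(\phi_c^{-1}(v'+w'),c)\in\mathcal M(z_b)$. Its scope is the upper team and the other two lower members.

**Rules.** The blocks are the unions of two teams on opposite sides. Each block imposes the following rules on both teams and in both orders.

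1. If the level bits put a whole team at level $0$, all its flags are $1$.
2. If they put a whole team at level $H$, its flag $e_1$ is $0$.
3. Suppose they put every upper member one level above every lower member, and the upper flag $e_b$ is $0$. Then:
   - if the three symbols for $b$ sum to zero, $\sum_cx_{bc}\ge2$;
   - $\sum_cy_{bc}\le1$;
   - $x_{bc}=y_{bc}$ whenever the lower flag $e'_c$ is $1$.

The vector $p(s)$ obeys rule 1 because $\Gamma_0$ is trivial. It obeys rule 3 by Lemma A.7: the symbols sum to $\mathrm{Enc}_{u'}(z_b)$, and $e'_c=1$ means $\phi_c(u')=v'+w'$. It violates rule 2 only when some team is at level $H$ with port $1$ matching. Call this set $\mathrm{Bad}$. Its density is at most $\beta=2R/\mathrm{tow}(H)$.

Apply Lemma A.6. The scopes and rules do not depend on $H$, so the alphabets have size at most an absolute constant $q_0$. Put $K(\cdot\mid s)=P_{p(s)}$ outside $\mathrm{Bad}$, and define it arbitrarily on $\mathrm{Bad}$.

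On a product set that avoids $\mathrm{Bad}$, part (c) of that lemma gives (E). Part (d) gives (I) for sets within one side, and a set that meets both sides is connected. Thus Lemma A.5 applies, once we bound the distance.

**Faults.** Let $K'\in\mathcal K_{\rm op}$ and $\epsilon=d(K,K')$. From now on, probabilities refer to $K'$, and bits are those decoded from its outputs.

Call a pair of outcomes *faulty* if its check fails, or if some bit with scope inside the pair is decoded differently from $p(s)$. By (E), the probability of this event depends only on the two settings. Its uniform average is at most $\epsilon+\beta$.

Let $\mathcal D(\ell,b)$ be the uniform law on the settings of a team, conditioned on all levels being $\ell$ and port $b$ matching. Under this law, the $\Gamma_H$-components of any two members are independent and uniform. So, when teams are sampled independently from such laws, some pair is faulty with probability at most
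$$\kappa=\binom r2(H+1)^2(\epsilon+\beta).$$
In the absence of faults, the decoded bits obey all rules, and all level bits and symbols are correct.

Let $\eta_\ell$ be the largest probability, over teams and ports $b$, that $e_b=0$ under $\mathcal D(\ell,b)$. Rules 1 and 2 give
$$\eta_0\le\kappa,\qquad\eta_H\ge1-\kappa.\tag{7}$$

**Climbing one level.** Sample an upper team from $\mathcal D(\ell+1,b)$, and let $E$ be the event $e_b=0$. Write $P_c$ for probabilities when a lower team is sampled independently from $\mathcal D(\ell,c)$.

The law of the first lower setting does not depend on $c$. Neither does the joint law of the other two. By (E), the numbers
$$P(E),\qquad\bar x_c=P_{c'}(E,\ x_{bc}=1),\qquad\bar y_c=P_{c'}(E,\ y_{bc}=1)$$
therefore do not depend on the choice of $c'$.

Here $z_b=0$, so the correct symbols sum to zero for every $u'$. Rule 3 gives
$$\sum_c\bar x_c\ge2P(E)-2\kappa,\qquad\sum_c\bar y_c\le P(E)+4\kappa,$$
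$$\bar x_c\le\bar y_c+P_c(E,\ e'_c=0)+\kappa.$$
Combining these,
$$P(E)\le\sum_{c=1}^4P_c(E,\ e'_c=0)+10\kappa.\tag{8}$$

**The diagram $\mathcal G_1$.** Inequality (8) gives $\eta_{\ell+1}\le4\eta_\ell+10\kappa$. Hence $\eta_H\le5\cdot4^H\kappa$, and (7) forces $\kappa\ge4^{-H}/6$. For large $H$ the term $\beta$ is negligible, so $d(K,\mathcal K_{\rm op})\ge5^{-H}$.

**The diagram $\mathcal G_5$.** Let each of the five teams opposite the upper team independently choose a uniform port $c$ and sample from $\mathcal D(\ell,c)$. Let $F_j$ be the event that the flag of team $j$ at its chosen port is $0$. By (E) and (I), the events $F_j$ are independent. Each has probability at most $\eta_\ell$.

Inequality (8) reads $P(E)\le4P(E\cap F_j)+10\kappa$. If $Z$ counts the events $F_j$ that occur, then $\mathbf 1_EZ\le\mathbf 1_E+\binom Z2$. Summing over $j$ gives $5P(E)\le4P(E)+40\eta_\ell^2+50\kappa$. Thus
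$$\eta_{\ell+1}\le40\eta_\ell^2+50\kappa.$$
If $\kappa\le1/8000$, induction gives $\eta_\ell\le100\kappa$ for all $\ell$, which contradicts (7). Hence $\kappa>1/8000$. Since $\binom{30}2=435$, we obtain $d(K,\mathcal K_{\rm op})\ge10^{-7}H^{-2}$ for large $H$.

In each case, take the largest $H$ for which the distance bound is at least $\varepsilon$. Lemma A.5 gives cost $\Omega(\mathrm{tow}(H)^{1/(2r)})$, which exceeds $\mathrm{tow}(H-1)$ for large $H$. □

## B Frequently Asked Questions

**Q1. Does Theorem 1 make individual cross-world assumptions testable?**

**Answer.** No. Two SCMs with the same kernel remain indistinguishable. The test decides whether the system's responses have an explanation within the model, or are far from having one.

**Q2. Why not simply check the constraints of a CBN2.5 one at a time?**

**Answer.** Their average violation $\Delta$ is cheap to estimate. The lower bounds show that it can be exponentially small, or smaller than the reciprocal of a tower, while every exact model mispredicts the experiment by at least $\varepsilon$.

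**Q3. Would observational data or partial interventions avoid the lower bounds?**

**Answer.** No. Let the natural treatment values in the hard systems be uniform, and independent of each other and of the responses. A test can draw such values itself. It can therefore simulate any of these experiments, with the treatments fully observed, using one sample from the kernel.

**Q4. What is not claimed?**

**Answer.** Theorem 1 bounds the number of units, not the running time. Its guarantee is an average under independent randomization of the mechanisms' inputs, so it need not detect violations confined to settings of small $\mu$-mass. The reversal is a worst-case statement over diagrams, and the constant $q_0$ is large.
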